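# Two-sided bounds on the deviation of the least singular value for every isotropic distribution

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $\mathbf X_{pn}$ be a $p\times n$ random matrix whose columns are independent copies of an isotropic random vector in $\mathbb R^p$, $p\ge2$. With no further assumption on the distribution, on $p$ or on $n$, we determine up to universal constant factors all moments of the amount by which the least singular value of $\mathbf X_{pn}^\top/\sqrt n$ falls below one. The answer is deterministic. It is the sum of a radial term and of terms that involve only one-dimensional marginals. As consequences, we find necessary and sufficient conditions for the least singular value to tend to one, and we show that the expected deviation of the least eigenvalue of the sample covariance matrix is at most a universal multiple of that of the largest eigenvalue.

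**Keywords:** Random matrices; Least singular value; Heavy tails; Dimension-free bounds.

**AMS MSC 2020:** 60B20; 60E15.

## 1 Introduction

This paper determines, for each isotropic distribution separately, the order of the lower deviation of the least singular value of a random matrix with independent rows.

Let $X$ be a random vector in $\mathbb R^p$ with $\mathbb EXX^\top=I$, and let $\mathbf X_{pn}$ be the matrix whose columns $X_1,\dots,X_n$ are independent copies of $X$. Put
$$S_n=n^{-1}\mathbf X_{pn}\mathbf X_{pn}^\top,\qquad y=p/n .$$
We write $\lambda_1(A)\ge\dots\ge\lambda_p(A)$ for the eigenvalues of a symmetric matrix $A$, and $s_p=\lambda_p(S_n)^{1/2}$ for the least singular value of $n^{-1/2}\mathbf X_{pn}^\top$. The letters $c,C$ denote positive universal constants, and $A\asymp B$ means $cB\le A\le CB$.

For centred i.i.d. entries with a fixed law, $s_p\to1-\sqrt y$ when $p/n$ tends to a limit $y\in(0,1)$. Bai and Yin [1] proved this under a fourth moment condition, and Tikhomirov [14] removed that condition; see [4] for an extension to dependent entries. Non-asymptotic bounds under assumptions on the marginals $(X,v)$ were obtained in [13], [7], [11] and [18]. By Yaskov's inequality [18], with probability at least $1-e^{-p}$,
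$$1-s_p\le C\inf_{a>0}\Big\{ay+\frac{C_p(a)}a\Big\},\qquad C_p(a)=\sup_{\|v\|=1}\mathbb E(X,v)^2\min\{(X,v)^2,a\}.\tag{1.1}$$
In [19], Yaskov evaluated this bound for marginals with polynomial tails. He also showed that the resulting rates are attained by vectors $X=\eta Z$, where the scalar $\eta$ is heavy-tailed and $Z$ has i.i.d. entries.

Thus (1.1) is optimal in the worst case, but it can be far from the truth for a given distribution. For heavy-tailed i.i.d. entries it has the wrong power of $y$. For $X$ uniform on $\{\sqrt p\,e_1,\dots,\sqrt p\,e_p\}$ it requires $n$ of order $p^2$, while $p\log p$ suffices. Matrix Chernoff bounds [12], [15] handle the last example, but lose a logarithm for Gaussian vectors. The comparison theorems of [3], [16], [17] often give the right leading term, but they need higher moments and have error terms containing $\log p$. The problem of characterizing the quantiles of $1-\lambda_p(S_n)$ is raised in [5]. We know of no earlier matching upper and lower bounds that hold for all distributions. The closest model is the theorem of Latała, van Handel and Youssef [9] on the norm of a Gaussian matrix with independent entries.

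We prove such bounds for all $p\ge2$ and $n\ge1$. They show that, up to constant factors, $\lambda_p(S_n)$ falls below one for only two reasons. The first is radial, and is the one behind the example in [19]. The second is the coupon collector effect: among many orthogonal directions with large marginal tails, one is undersampled. We do not obtain sharp constants. In particular, when the deviation is of order one, our results do not decide whether $s_p$ is bounded away from zero.

The upper bound on the deviation is proved on the Fock space of a Poisson process. Fock spaces were recently used for matrix Khintchine inequalities by Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [2]. Our main new ingredient is a leave-one-out inequality for rank-one matrices (Lemma 3.3), based on a variant of Lewis weights [10]. The decomposition of $\mathbb R^p$ in Lemma 3.4 follows an idea of [9]. The passage from an energy inequality to trace exponentials is similar to that in [6].

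Section 2 states the results and Section 3 proves them. Three lemmas are proved in the Appendix, Section 4.

## 2 Main results

Throughout, $X$ is isotropic, $p\ge2$ and $n\ge1$. For a random variable $\xi\ge0$ with $\mathbb E\xi=1$ and for $r>0$, put
$$\kappa(\xi,r)=\inf_{a>0}\Big\{\frac{ar}n+\frac{\mathbb E\xi\min\{\xi,a\}}a\Big\}.$$
For a unit vector $v$, write $\kappa_v(r)=\kappa((X,v)^2,r)$. Define
$$R=\inf_{a>0}\Big\{\frac an+\sup_{\|v\|=1}\frac{\mathbb E(X,v)^2\min\{\|X\|^2,a\}}a\Big\},$$
$$T=\max_{1\le k\le p}\ \sup_{v_1,\dots,v_k}\ \min_{j\le k}\kappa_{v_j}(\log(ek)),\qquad T'=\max_{1\le k\le p}\ \inf_{E}\ \sup_{v\in E,\,\|v\|=1}\kappa_v(\log(ek)).$$
Here $v_1,\dots,v_k$ runs over orthonormal systems and $E$ over subspaces of codimension less than $k$. The quantity $T$ is convenient for lower estimates and $T'$ for upper estimates.

**Theorem 2.1.** *For every isotropic $X$ in $\mathbb R^p$, $p\ge2$, and every $n\ge1$,*
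$$1-\mathbb E\lambda_p(S_n)\asymp R+T\asymp R+T'.$$

The condition $p\ge2$ is needed because the left-hand side vanishes for $p=1$. The next theorem describes all moments and the tail. Put
$$K(q)=\sup_{\|v\|=1}\kappa_v(q),\qquad\Delta(q)=R+T+K(q).$$

**Theorem 2.2.** *Under the conditions of Theorem 2.1, for all $q\ge1$,*
$$\big(\mathbb E(1-s_p)_+^q\big)^{1/q}\asymp\Delta(q).$$
*Moreover,*
$$\mathbb P\big(s_p<1-C\Delta(q)\big)\le e^{-q}\qquad\text{and}\qquad\mathbb P\big(s_p\le1-c\Delta(q)\big)\ge e^{-Cq}.$$

Neither $R$ nor $T$ can be omitted. Let $n\ge p\log(ep)$. For $X$ uniform on $\{-1,1\}^p$, we have $R\asymp\sqrt y$ and $T\le C\sqrt{\log(ep)/n}$. For $X$ uniform on $\{\sqrt p\,e_j\}_{j\le p}$, we have $R\asymp\sqrt y$ and $T\asymp\sqrt{y\log(ep)}$.

The following proposition relates our theorems to [19].

**Proposition 2.3.** *We have*
$$\kappa(\|X\|^2/p,\,p)\le R\qquad\text{and}\qquad\Delta(p)\le5\inf_{a>0}\{ay+C_p(a)/a\}.$$
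*If $X=\eta Z$, where $Z$ is isotropic and independent of $\eta$ and $\mathbb E\eta^2=1$, then $R\ge\kappa(\eta^2,p)/2$.*

Hence Theorem 2.2 contains (1.1). Theorem 2.1 gives a converse for $X=\eta Z$ that is non-asymptotic and allows dependent entries in $Z$.

We now give three corollaries. The first compares the lower edge with the upper edge and with the Gaussian model.

**Corollary 2.4.** *We have*
$$1-\mathbb E\lambda_p(S_n)\le C\big(\mathbb E\lambda_1(S_n)-1\big).$$
*If $\mathbb E\|X\|^4<\infty$ and $G$ is a centred symmetric Gaussian matrix with the same covariance as $XX^\top$, then*
$$1-\mathbb E\lambda_p(S_n)\le C\,\mathbb E\lambda_1(G)/\sqrt n .$$

For isotropic rank-one summands, the second bound removes the logarithmic term from the comparison theorem of [16], at the cost of a constant factor.

**Corollary 2.5.** *Let $p=p(n)\ge2$, and let the law of $X$ depend on $n$. Then $s_p\to1$ in probability if and only if, for every $\varepsilon>0$,*
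$$\sup_{\|v\|=1}\mathbb E(X,v)^2\mathbf 1\{\|X\|^2>\varepsilon n\}\to0$$
*and*
$$\max_{k\le p}\ \sup_{v_1,\dots,v_k}\ \min_{j\le k}\ \mathbb E(X,v_j)^2\mathbf 1\Big\{(X,v_j)^2>\frac{\varepsilon n}{\log(ek)}\Big\}\to0,$$
*where the last supremum is over orthonormal systems.*

**Corollary 2.6.** *Let the entries $z_1,\dots,z_p$ of $X$ be independent and symmetric with unit variance, and otherwise arbitrary. Let $\kappa_{(k)}(r)$ be the $k$-th largest of the numbers $\kappa(z_j^2,r)$. Then*
$$1-\mathbb E\lambda_p(S_n)\asymp\min\{1,\sqrt y\}+\max_{k\le p}\kappa_{(k)}(\log(ek)).$$

## 3 Proofs

We begin with some elementary facts. Write $f_v(x)=(x,v)^2$ and $D=(1-\lambda_p(S_n))_+$. Then $D/2\le(1-s_p)_+\le D$.

The function $\kappa(\xi,r)$ is non-decreasing in $r$, and $\kappa(\xi,tr)\le t\kappa(\xi,r)$ for $t\ge1$. Also $K(1)\le R\le1$. Since $\mathbb E\xi\min\{\xi/a,1\}$ is non-increasing in $a$,
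$$\kappa(\xi,r)<\delta\ \Longrightarrow\ \mathbb E\xi\min\{r\xi/(n\delta),1\}\le\delta\ \Longrightarrow\ \kappa(\xi,r)\le2\delta,\tag{3.1}$$
$$R<\delta\ \Longrightarrow\ \sup_{\|v\|=1}\mathbb E(X,v)^2\min\{\|X\|^2/(n\delta),1\}\le\delta\ \Longrightarrow\ R\le2\delta.\tag{3.2}$$

The function $\phi(t)=t\min\{t,1\}$, $t\ge0$, lies between the convex function $t^2/(1+t)$ and twice that function. Hence, for $s,t,t_l\ge0$ and weights $\pi_l\ge0$ with $\sum\pi_l\le1$,
$$\phi\Big(\sum\pi_lt_l\Big)\le2\sum\pi_l\phi(t_l),\qquad s\min\{t,1\}\le\phi(s)+\phi(t).\tag{3.3}$$

Finally, $T'\le T$. Indeed, let $\delta>T$ and $k\le p$. A maximal orthonormal system of vectors with $\kappa_v(\log(ek))\ge\delta$ has fewer than $k$ elements, and we take for $E$ its orthogonal complement.

The theorems will follow from two propositions.

**Proposition 3.1.** *If $q\ge1$ and $\delta>\max\{R,T',K(q)\}$, then $\mathbb P(D\ge Cu\delta)\le4e^{-uq}$ for all $u\ge1$.*

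**Proposition 3.2.** *For each $\sigma\in\{-1,1\}$, we have $R+T\le C\,\mathbb E\lambda_1(\sigma(S_n-I))$.*

*Proof of Proposition 3.1.* **Step 1: reduction to a Poisson process.** Extend $X_1,\dots,X_n$ to an infinite i.i.d. sequence. Let $\Pi$ be an independent Poisson variable with mean $n$, and put $S'=n^{-1}\sum_{k\le\Pi}X_kX_k^\top$. Those points $X_k/\sqrt{n\delta}$, $k\le\Pi$, that lie in $\{0<\|x\|\le1\}$ form a Poisson process $N$ with a finite intensity measure $\mu$. Put
$$W=\int xx^\top d\mu-\sum_{x\in N}xx^\top,\qquad\Psi_r(v)=\int f_v\min\{rf_v,1\}\,d\mu .$$
By (3.1) and (3.2), the following conditions hold.

(a) $\int f_v(x)\|x\|^2d\mu\le1$ for all unit vectors $v$.

(b) $\Psi_q(v)\le1$ for all unit vectors $v$.

(c) For each integer $k\ge1$, there is a subspace of codimension less than $k$ on whose unit sphere $\Psi_{\log(ek)}\le1$. For $k>p$ we take the zero subspace.

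By (3.2), we also have $\delta\int xx^\top d\mu\succeq(1-\delta)I$, so $1-\lambda_p(S')\le\delta+\delta\lambda_1(W)$. The event $\{\Pi\le n\}$ has probability at least $1/2$, is independent of $S_n$, and implies $S'\preceq S_n$. Therefore
$$\mathbb P\big(D\ge\delta(1+t)\big)\le2\,\mathbb P(\lambda_1(W)\ge t),\qquad t>0.\tag{3.4}$$

We need two deterministic lemmas, proved in the Appendix. For a tuple $\mathbf x=(x_1,\dots,x_m)$, let $\mathbf x^j$ denote the tuple with $x_j$ removed.

**Lemma 3.3.** *To every tuple $\mathbf x$ of $m\ge0$ non-zero vectors one can assign a matrix $\rho(\mathbf x)\succeq0$ with trace $m$, measurably and symmetrically in $\mathbf x$, in such a way that the function*
$$\omega(x,\mathbf x)=2\|x\|^2+2x^\top\rho(\mathbf x)x$$
*satisfies*
$$\sum_{j=1}^m\frac{x_jx_j^\top}{\omega(x_j,\mathbf x^j)}\preceq I\qquad\text{for every }\mathbf x.$$

**Lemma 3.4.** *Under (a), (b) and (c), there is a matrix $\Theta\succ0$ such that $\operatorname{tr}e^{-(4+u)\Theta}\le2e^{-uq}$ for all $u\ge1$, and*
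$$\int f_w(x)\min\{x^\top\rho x,1\}\,d\mu\le C\big(\|w\|^2+(\operatorname{tr}\rho)\,w^\top\Theta^{-1}w\big)$$
*for all $w\in\mathbb R^p$ and all $\rho\succeq0$.*

**Step 2: an energy inequality.** Let $F=F(N)$ be a bounded measurable function with values in $\mathbb R^p$. Write $N+x$ for $N$ with an added point $x$, and put $\nabla_xF=F(N+x)-F(N)$. We claim that, for a universal constant $C_0$,
$$\mathbb EF^\top WF\le C_0\Big(\mathbb E\|F\|^2+\int\mathbb E\|\Theta^{-1/2}\nabla_xF\|^2\,\mu(dx)\Big).\tag{3.5}$$

We use two standard facts (see [8]). The first is the Mecke formula
$$\mathbb E\sum_{x\in N}g(x,N)=\int\mathbb Eg(x,N+x)\,\mu(dx).$$
The second is the Fock space isometry [8, Theorem 1.1], applied coordinatewise:
$$\mathbb E\|F\|^2=\sum_{m\ge0}\frac1{m!}\int\|F_m\|^2d\mu^m,\qquad F_m(x_1,\dots,x_m)=\mathbb E\nabla_{x_1}\cdots\nabla_{x_m}F .$$
The functions $F_m$ are symmetric and bounded by $2^m\sup\|F\|$. The coefficients of $\nabla_xF$ are $F_{m+1}(\mathbf x,x)$.

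Put $\alpha=(x,F_m(\mathbf x))$ and $\beta=(x,F_{m+1}(\mathbf x,x))$. The two facts give
$$\mathbb EF^\top WF=\int\mathbb E\big[(x,F)^2-(x,F+\nabla_xF)^2\big]\mu(dx)=\sum_{m\ge0}\frac1{m!}\iint\big[\alpha^2-(\alpha+\beta)^2\big]\,\mu(dx)\,\mu^m(d\mathbf x).$$
Let $\omega=\omega(x,\mathbf x)$. By the Cauchy–Schwarz inequality, $\alpha^2\le(1+\omega)\big((\alpha+\beta)^2+\beta^2/\omega\big)$. Hence
$$\alpha^2-(\alpha+\beta)^2\le\alpha^2\min\{\omega,1\}+\beta^2/\omega .$$

By symmetry and Lemma 3.3, the terms $\beta^2/\omega$ contribute
$$\sum_{m\ge1}\frac1{m!}\int\sum_{j=1}^m\frac{(x_j,F_m(\mathbf x))^2}{\omega(x_j,\mathbf x^j)}\,\mu^m(d\mathbf x)\le\mathbb E\|F\|^2 .$$
We have $\min\{\omega,1\}\le2\|x\|^2+2\min\{x^\top\rho(\mathbf x)x,1\}$. So, by (a) and Lemma 3.4, the remaining terms contribute at most
$$C\sum_{m\ge0}\frac1{m!}\int\big(\|F_m\|^2+m\|\Theta^{-1/2}F_m\|^2\big)d\mu^m .$$
By the isometry for $F$ and for $\Theta^{-1/2}\nabla_xF$, this sum equals the expression in brackets in (3.5). The claim follows.

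**Step 3: the trace exponential.** Let $\gamma=2/C_0$ and $\widetilde W=\gamma\Theta^{1/2}W\Theta^{1/2}$. For $u\ge1$ and $s\in[0,1]$, put
$$A=A_s=s\widetilde W-(4s+4+u)\Theta .$$
Since $W$ is bounded above, $e^{A/2}$ is a bounded function of $N$. Applying (3.5) to the columns of $\Theta^{1/2}e^{A/2}$ and summing, we get
$$\mathbb E\operatorname{tr}\widetilde We^A\le2\,\mathbb E\operatorname{tr}\Theta e^A+2\int\mathbb E\operatorname{tr}(\nabla_xe^{A/2})^2\,\mu(dx).\tag{3.6}$$

For symmetric matrices $A$ and $B$,
$$\operatorname{tr}(e^{A/2}-e^{B/2})^2\le\tfrac14\operatorname{tr}(A-B)(e^A-e^B).$$
For scalars this is the Cauchy–Schwarz inequality. In general, each side is the sum of the corresponding scalar expressions over pairs of eigenvalues of $A$ and $B$, weighted by the squared inner products of the eigenvectors.

Take $B=A(N+x)=A-s\tilde x\tilde x^\top$, where $\tilde x=\gamma^{1/2}\Theta^{1/2}x$. Then $\tilde x^\top(e^A-e^B)\tilde x\ge0$ for $s>0$, by the last inequality. By the Mecke formula, the integral in (3.6) is at most
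$$\frac14\int\mathbb E\,\tilde x^\top\big(e^{A(N)}-e^{A(N+x)}\big)\tilde x\,\mu(dx)=\frac14\,\mathbb E\operatorname{tr}\widetilde We^A .$$
Thus (3.6) gives $\mathbb E\operatorname{tr}\widetilde We^A\le4\,\mathbb E\operatorname{tr}\Theta e^A$, that is,
$$\frac d{ds}\mathbb E\operatorname{tr}e^{A_s}=\mathbb E\operatorname{tr}(\widetilde W-4\Theta)e^{A_s}\le0 .$$
Differentiation under the expectation is justified because $\|W\|$ is integrable. It follows that
$$\mathbb E\operatorname{tr}e^{A_1}\le\operatorname{tr}e^{-(4+u)\Theta}\le2e^{-uq}.$$
If $\gamma\lambda_1(W)\ge8+u$, then $A_1=\Theta^{1/2}(\gamma W-(8+u)I)\Theta^{1/2}$ has a non-negative eigenvalue, so $\operatorname{tr}e^{A_1}\ge1$. Markov's inequality and (3.4) complete the proof. $\square$

*Proof of Proposition 3.2.* Put $x_i=X_i/\sqrt n$, and let $\nu$ be $n$ times the law of $x_1$, so that $\int f_v\,d\nu=\|v\|^2$. Let
$$W_i=x_ix_i^\top-I/n,\qquad V_k=W_1+\dots+W_k,\qquad V=V_n=S_n-I .$$
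Put $Y=\max\{\lambda_1(\sigma V),0\}$ and $d=\mathbb EY$. The next lemma, proved in the Appendix, uses $p\ge2$.

**Lemma 3.5.** *We have $d+n^{-1/2}\le C\,\mathbb E\lambda_1(\sigma V)$.*

It therefore suffices to show that $R+T\le Cd$. Since $\mathbb E\lambda_1(\sigma V)\le d$, the lemma also allows us to fix a universal $M\ge80$ such that $\delta=Md$ satisfies $n\delta^2\ge8$. Since $w^\top Vw$ is centred, Jensen's inequality gives
$$\mathbb E|w^\top V_kw|\le\mathbb E|w^\top Vw|\le2d\|w\|^2,\qquad w\in\mathbb R^p,\quad k\le n.\tag{3.7}$$

**Step 1: the radial term.** We prove that
$$\int f_v\min\{\|x\|^2/\delta,1\}\,d\nu\le\delta\qquad\text{for all unit vectors }v.\tag{3.8}$$
By (3.2), this gives $R\le2\delta$.

Suppose that (3.8) fails. Then the matrix $\int xx^\top\min\{\|x\|^2/\delta,1\}\,d\nu$ has a unit eigenvector $v$ with eigenvalue $b\in(\delta,1]$. We perturb $v$ by the sample. Put
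$$g(x)=\frac{(x,v)x}{\max\{\|x\|^2,\delta\}},\qquad\bar g=\mathbb Eg(x_1),\qquad\zeta_i=g(x_i)-\bar g .$$
Directly from the definitions,
$$\|g\|\le1,\qquad\|\bar g\|\le\frac1{n\delta}\le\frac b8,\qquad\mathbb E\|\zeta_i\|^2\le\frac b{n\delta}\le b,$$
$$\int(x,g)^2d\nu\le b,\qquad n\,\mathbb EW_i\zeta_i=bv-\bar g .$$
Also $n\mathbb E(x_i,\zeta_i)^2\le2b+2\|\bar g\|^2\le3b$, whence $n|\mathbb E\zeta_i^\top W_i\zeta_i|\le3b$.

Let $t=\sqrt{\delta/b}/20$, and let $\tau$ be the first $k$ with $t\|\zeta_1+\dots+\zeta_k\|>1/4$. Put
$$v_k=v+\sigma t\sum_{i\le\min\{k,\tau\}}\zeta_i .$$
Then $\|v_k\|^2\le(1+1/4+1/10)^2\le2$. By Doob's inequality, $\mathbb P(\tau\le n)\le16t^2b/\delta<1/10$.

Consider the increment of $\sigma v_k^\top V_kv_k$ at step $k$, given $x_1,\dots,x_{k-1}$. Its conditional mean is zero on $\{\tau<k\}$. On $\{\tau\ge k\}$ it equals
$$\frac{2t}n(v_{k-1},bv-\bar g)+\sigma t^2\,\mathbb E\zeta_k^\top W_k\zeta_k+\sigma t^2\,\mathbb E\big[\zeta_k^\top V_{k-1}\zeta_k\,\big|\,V_{k-1}\big].$$
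On this event $\|v_{k-1}-v\|\le1/4$, so the first term is at least $tb/n$. The second term is at most $3t^2b/n$ in absolute value. By (3.7), the expected absolute value of the third is at most $2dt^2b/(n\delta)\le t^2b/n$. Summing over $k$, we obtain
$$2d\ge\mathbb E\,\sigma v_n^\top Vv_n\ge0.9\,tb-4t^2b\ge tb/2>\delta/40 .$$
This contradicts $M\ge80$ and proves (3.8).

**Step 2: the term $T$.** Let $v_1,\dots,v_k$ now denote an orthonormal system. Put
$$r=\log(ek),\qquad\delta_1=256\delta,\qquad\theta=r/\delta_1,\qquad f_j=f_{v_j}.$$
By (3.1), it suffices to show that $\int f_j\min\{\theta f_j,1\}\,d\nu\le\delta_1$ for some $j$, since this yields $T\le2\delta_1$. Suppose that this fails for every $j$. Then $\delta_1<1$.

Summing (3.8) over an orthonormal basis and applying Jensen's inequality to $t^2/(1+t)$, we get $\delta\ge p/(p+n\delta)$. Hence
$$n\delta^2\ge p/2\ge r/2.\tag{3.9}$$
Let $\chi=\mathbf 1\{\|x\|^2\le\delta\}$. By (3.8), $\int f_j\min\{\theta f_j,1\}\chi\,d\nu\ge\delta_1/2$. So there are $c_j\in(0,1/4]$ such that the functions $h_j=c_j\min\{\theta f_j,1\}\chi$ satisfy $\int f_jh_j\,d\nu=\delta_1/8$. Since $h_j\le\theta f_j/4$ and $\sum_jf_j\le\|x\|^2$,
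$$\int h_j^2\,d\nu\le\frac r{32},\qquad\sum_j\int h_ih_j\,d\nu\le\frac{\theta^2}{16}\int f_i\|x\|^2\chi\,d\nu\le\frac{r^2}{16}.$$

Under $\mathbb Q_j$, let $x_1,\dots,x_n$ be i.i.d. with density $1+\sigma(h_j-\mathbb Eh_j(x_1))\in[3/4,5/4]$ with respect to their original law. Let $\mathbb Q=k^{-1}\sum_j\mathbb Q_j$. Using $e^s\le1+se^s$ and $k=e^{r-1}$, we find
$$\mathbb E\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2\le\frac1{k^2}\sum_{i,j}\exp\int h_ih_j\,d\nu\le1+\frac{r^2e^{r/32}}{16k}\le2.\tag{3.10}$$

By (3.9), the mean of $\sigma v_j^\top Vv_j$ under $\mathbb Q_j$ is
$$\int f_jh_j\,d\nu-\mathbb Eh_j(x_1)\ge\frac{\delta_1}8-\frac\theta{4n}\ge\frac{\delta_1}{16}.$$
Splitting $f_j$ at the level $\delta$ and using (3.8), we bound its mean absolute deviation under $\mathbb Q_j$ by
$$\Big(\frac54\int f_j^2\mathbf 1\{f_j\le\delta\}\,d\nu\Big)^{1/2}+\frac52\int f_j\mathbf 1\{f_j>\delta\}\,d\nu\le4\delta=\frac{\delta_1}{64}.$$
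Thus $\mathbb Q_j(Y\ge\delta_1/32)\ge1/2$ for every $j$. By (3.10) and the Cauchy–Schwarz inequality, $\mathbb P(Y\ge\delta_1/32)\ge1/8$. This gives $d\ge\delta_1/256=Md$, a contradiction. $\square$

*Proof of Theorem 2.1.* Apply Proposition 3.2 with $\sigma=-1$ and Proposition 3.1 with $q=1$. Since $K(1)\le R$ and $T'\le T$,
$$c(R+T)\le1-\mathbb E\lambda_p(S_n)\le\mathbb ED\le C(R+T')\le C(R+T).\qquad\square$$

*Proof of Theorem 2.2.* Write $\|D\|_q=(\mathbb ED^q)^{1/q}$. Proposition 3.1 with $u=3$ gives the first tail bound. Integrating the same proposition in $u$ gives $\|D\|_q\le C\Delta(q)$.

By Theorem 2.1, $R+T\le C\|D\|_q$. It remains to show that $K(q)\le C\|D\|_q$. For $q\le2$ this follows from $K(q)\le2R$, so let $q>2$.

Let $h=h(X)\in[0,1]$ satisfy $n\mathbb Eh^2\le q$. Let $L$ be the product, over the sample, of the densities $1-h+\mathbb Eh$. Then $\mathbb EL=1$ and $\mathbb EL^2\le e^q$, so $\|L\|_{q/(q-1)}\le\|L\|_2^{2/q}\le e$. By Hölder's inequality, for every unit vector $v$,
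$$\operatorname{Cov}\big((X,v)^2,h\big)=\mathbb EL(1-v^\top S_nv)\le e\|D\|_q.\tag{3.11}$$

If $z_1,z_2$ are the first two entries of $X$, then
$$\mathbb E|z_1^2-z_2^2|+\mathbb E|2z_1z_2|\ge\mathbb E(z_1^2+z_2^2)=2 .$$
Hence one of the four vectors $v=e_1$, $e_2$, $(e_1\pm e_2)/\sqrt2$ satisfies $\mathbb E|(X,v)^2-1|\ge1/2$, that is, $\mathbb E((X,v)^2-1)_+\ge1/4$. Put $b=\min\{1,\sqrt{q/n}\}$. Taking $h=b\,\mathbf 1\{(X,v)^2>1\}$ in (3.11), we get $b\le4e\|D\|_q$.

Now let $v$ be any unit vector and $\xi=(X,v)^2$. By continuity, there is $a>0$ such that $h=\min\{\xi/a,1\}$ satisfies $\mathbb E\xi h=aq/n$. Then $n\mathbb Eh^2\le q$ and $\mathbb Eh\le b$. By (3.11),
$$\kappa_v(q)\le2\,\mathbb E\xi h\le2(e\|D\|_q+b)\le10e\|D\|_q .$$
This proves $\|D\|_q\asymp\Delta(q)$. Since $\Delta(2q)\le2\Delta(q)$, the second tail bound follows from the Paley–Zygmund inequality for $D^q$. $\square$

*Proof of Proposition 2.3.* Put $\bar\xi=\|X\|^2/p$, and replace $a$ by $pa$ in the definition of $R$. Averaging over an orthonormal basis gives $R\ge\kappa(\bar\xi,p)$. By (3.3),
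$$\mathbb E(X,v)^2\min\{\bar\xi/a,1\}\le3C_p(a)/a,$$
so $R\le3\inf_a\{ay+C_p(a)/a\}$. Also $T\le K(p)\le\inf_a\{ay+C_p(a)/a\}$, because $\log(ep)\le p$.

If $X=\eta Z$, then $\mathbb E[\bar\xi\,|\,\eta]=\eta^2$. The conditional Jensen inequality for $t^2/(1+t)$ gives $\kappa(\bar\xi,p)\ge\kappa(\eta^2,p)/2$. $\square$

*Proof of Corollary 2.4.* The first bound follows from Theorem 2.1 and Proposition 3.2 with $\sigma=1$. For the second, substitute $a=b\sqrt n$ to get
$$\sqrt n\,\kappa(\xi,r)=\inf_{b>0}\big\{br+\mathbb E\xi\min\{\xi/b,\sqrt n\}\big\}.$$
This is non-decreasing in $n$. The same substitution applies to $R$, so $\sqrt n(R+T)$ is non-decreasing in $n$. By Theorem 2.1, for all $m\ge n$,
$$\sqrt n\,\big(1-\mathbb E\lambda_p(S_n)\big)\le C\,\mathbb E\lambda_1\big(\sqrt m(I-S_m)\big).$$
The matrices $\sqrt m(I-S_m)$ are bounded in $L_2$ and converge in law to $G$. Let $m\to\infty$. $\square$

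*Proof of Corollary 2.5.* We have $D\le1$, and $\mathbb E(\lambda_p(S_n)-1)_+\le\mathbb ED$ because $\mathbb E\lambda_p(S_n)\le1$. Hence $s_p\to1$ in probability if and only if $\mathbb ED\to0$. By the proof of Theorem 2.1, this holds if and only if $R+T\to0$.

Put $\ell=\mathbb E\xi\mathbf 1\{\xi>\varepsilon n/r\}$. Then
$$\min\{\varepsilon,\ell\}\le\kappa(\xi,r)\le2\sqrt\varepsilon+\ell .$$
For the left inequality, compare $a$ with $\varepsilon n/r$. For the right one, take $a=\sqrt\varepsilon\,n/r$. The same bounds hold for $R$ with $\ell=\sup_v\mathbb E(X,v)^2\mathbf 1\{\|X\|^2>\varepsilon n\}$. The corollary follows. $\square$

*Proof of Corollary 2.6.* Let $T_0=\max_k\kappa_{(k)}(\log(ek))$. Clearly $T\ge T_0$.

Let $v$ be a unit vector. Given $|z_1|,\dots,|z_p|$, the variable $(X,v)^2$ has mean $U=\sum v_j^2z_j^2$ and second moment at most $3U^2$. By (3.3), for $b>0$,
$$\mathbb E\phi\big(b(X,v)^2\big)\le3\,\mathbb E\phi(bU)\le6\sum_jv_j^2\,\mathbb E\phi(bz_j^2).$$
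Take for $E$ the span of all coordinate vectors except $k-1$ with the largest values of $\kappa(z_j^2,\log(ek))$. Then (3.1) gives $T'\le7T_0$.

By Proposition 2.3 and Jensen's inequality,
$$R\ge\inf_{a>0}\{ay+1/(1+a)\}\ge\min\{1,\sqrt y\}/2 .$$
Conversely, the matrix $\mathbb EXX^\top\min\{\|X\|^2,a\}$ is diagonal, with entries at most $\mathbb Ez_j^2\min\{z_j^2,a\}+p$. Taking $a=n\delta$ with $\delta>T_0+\sqrt y$ and using (3.1), we get $R\le3\delta$. Since also $R\le1$, the result follows from Theorem 2.1. $\square$

## 4 Appendix

*Proof of Lemma 3.3.* For $m=0$, put $\rho=0$. For $m\ge1$ and $w\in(0,\infty)^m$, let $M(w)=\sum_jw_jx_jx_j^\top$. On the bounded open convex set where $M(w)\prec I$, consider
$$H_{\mathbf x}(w)=\sum_{j=1}^m\log w_j+\log\det(I-M(w)).$$
This function is strictly concave and tends to $-\infty$ at the boundary. It therefore has a unique maximizer $w^*$, which depends measurably on $\mathbf x$.

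Put $\Lambda=(I-M(w^*))^{-1}$ and $\rho(\mathbf x)=\Lambda-I\succeq0$. By uniqueness, $\rho$ is a symmetric function of $\mathbf x$. The first order conditions read $w_j^*x_j^\top\Lambda x_j=1$, so
$$\operatorname{tr}\rho(\mathbf x)=\operatorname{tr}\Lambda M(w^*)=m .$$
Since $M(w^*)\prec I$, it remains to prove that $w_j^*\ge1/\omega(x_j,\mathbf x^j)$. By symmetry, we may take $j=m$.

Write $w=(w',w_m)$, and put
$$h(w')=x_m^\top\Big(I-\sum_{j<m}w_jx_jx_j^\top\Big)^{-1}x_m .$$
By the matrix determinant lemma,
$$H_{\mathbf x}(w)=H_{\mathbf x^m}(w')+\log w_m+\log\big(1-w_mh(w')\big).$$
For fixed $w'$, the maximum is attained at $w_m=1/(2h(w'))$ and equals $H_{\mathbf x^m}(w')-\log(4h(w'))$. Thus $w^*=(\hat w,1/(2h(\hat w)))$, where $\hat w$ maximizes $H_{\mathbf x^m}-\log h$.

Let $w^\circ$ be the maximizer of $H_{\mathbf x^m}$. Then
$$\log h(\hat w)-\log h(w^\circ)\le H_{\mathbf x^m}(\hat w)-H_{\mathbf x^m}(w^\circ)\le0 .$$
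Since $2h(w^\circ)=\omega(x_m,\mathbf x^m)$, the lemma follows. For $m=1$ the vector $w'$ is empty and the same argument applies. $\square$

*Proof of Lemma 3.4.* Put $r_j=2^jq$ for $j\ge0$. We first construct subspaces $\{0\}=L_{-2}=L_{-1}\subset L_0\subset L_1\subset\cdots$, eventually equal to $\mathbb R^p$, with the following properties for all $j\ge0$.

(i) $\dim L_j\le e^{4r_j}$.

(ii) $\Psi_{r_j}(v)\le1$ for all unit vectors $v\perp L_{j-1}$.

(iii) $\int f_zf_v\,d\mu\le e^{-r_j}$ for all unit vectors $z\in L_{j-1}$ and $v\perp L_j$.

Let $E_j$ be the subspace given by (c) for $k=\lceil e^{r_j}\rceil$. Its codimension is at most $e^{r_j}$, and $E_j=\{0\}$ for large $j$. Given $L_{j-1}$, let $P$ be the orthogonal projection onto it, and put
$$B_j=\int\|Px\|^2xx^\top d\mu .$$
By (a), $\operatorname{tr}B_j\le\dim L_{j-1}$. Let $U_j$ be the span of the eigenvectors of $B_j$ with eigenvalues larger than $e^{-r_j}$, and define
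$$L_j=L_{j-1}+U_j+E_{j+1}^\perp .$$
Property (iii) follows from $f_z\le\|Px\|^2$. Property (ii) follows from (b) for $j=0$ and from $L_{j-1}^\perp\subset E_j$ for $j\ge1$. Property (i) follows by induction, since
$$\dim L_j\le(1+e^{r_j})e^{2r_j}+e^{2r_j}\le e^{4r_j}.$$

Let $P_j$ be the orthogonal projection onto $L_j\cap L_{j-1}^\perp$, and put $\Theta=\sum_jr_jP_j$. By (i), for $u\ge1$,
$$\operatorname{tr}e^{-(4+u)\Theta}\le\sum_{j\ge0}e^{-ur_j}\le2e^{-uq}.$$

Fix $\rho\succeq0$ with trace $m>0$, and put $\varphi(x)=\min\{x^\top\rho x,1\}$. We claim that
$$\int f_v\varphi\,d\mu\le(5+12m/r_j)\|v\|^2\qquad\text{for }v\perp L_{j-1}.\tag{4.1}$$
We may assume $\|v\|=1$. Write $r=r_j$, and let $P$ now be the projection onto $L_{j-2}$. Then $x^\top\rho x\le2mg_1+2mg_2$, where
$$g_1=m^{-1}x^\top P\rho Px,\qquad g_2=m^{-1}x^\top(I-P)\rho(I-P)x .$$
Consequently,
$$\varphi\le2mg_1+(1+2m/r)\min\{rg_2,1\}.$$
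Each of $g_1,g_2$ is a combination of functions $f_z$, $\|z\|=1$, with non-negative coefficients of sum at most one. For $g_1$ the vectors $z$ lie in $L_{j-2}$, and for $g_2$ they are orthogonal to $L_{j-2}$.

If $j\le1$, then $g_1=0$. Otherwise (iii) gives $\int f_vg_1\,d\mu\le e^{-r/2}\le1/r$. For unit vectors $z\perp L_{j-2}$, property (ii) gives $\Psi_r(z)\le2$, because $\Psi_r\le2\Psi_{r/2}$. By (3.3),
$$\int f_v\min\{rg_2,1\}\,d\mu\le\Psi_r(v)+\int g_2\min\{rg_2,1\}\,d\mu\le1+4 .$$
This proves (4.1).

Now let $w\in\mathbb R^p$. Put $w_j=P_jw$ and $b=w^\top\Theta^{-1}w=\sum_j\|w_j\|^2/r_j$. Let $J$ be the least index with $r_J\ge m$, and write
$$w=w'+w'',\qquad w'=\sum_{j\ge J}w_j,\qquad w''=\sum_{j<J}w_j .$$
By (4.1), $\int f_{w'}\varphi\,d\mu\le17\|w\|^2$.

With $\bar w_j=w_0+\dots+w_{j-2}\in L_{j-2}$, we have
$$f_{w''}(x)\le3\sum_{j<J}f_{w_j}(x)+2\sum_{2\le j<J}|(x,w_j)(x,\bar w_j)| .$$
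By (4.1), the integral of the first sum against $\varphi\,d\mu$ is at most $17mb$.

For the second sum, (a) gives $\int f_z^2\,d\mu\le1$ for unit vectors $z$, so $\|\varphi\|_{L_2(\mu)}\le m$. By the Cauchy–Schwarz inequality and (iii),
$$\int|(x,w_j)(x,\bar w_j)|\,\varphi\,d\mu\le me^{-r_j/4}\|w_j\|\,\|\bar w_j\|\le m\,r_je^{-r_j/4}\,b .$$
The sum $\sum_jr_je^{-r_j/4}$ is bounded uniformly in $q\ge1$. Since $f_w\le2f_{w'}+2f_{w''}$, the lemma follows. $\square$

*Proof of Lemma 3.5.* Let $a_i,b_i$ be the first two entries of $x_i$, and put
$$U_i=(a_i^2-b_i^2,\,2a_ib_i)\in\mathbb R^2 .$$
These vectors are independent and centred, with $\|U_i\|=a_i^2+b_i^2$. The largest eigenvalue of the upper left $2\times2$ block of $\sigma V$ is the sum of half its trace, which is centred, and $\|\sum_iU_i\|/2$. By the Marcinkiewicz–Zygmund inequality,
$$\mathbb E\lambda_1(\sigma V)\ge\tfrac12\,\mathbb E\Big\|\sum_iU_i\Big\|\ge c\,\mathbb E\Big(\sum_ia_i^4\Big)^{1/2}.$$
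The last expectation is at least $n^{-1/2}\,\mathbb E\sum_ia_i^2=n^{-1/2}$. By symmetrization, it is also at least $\mathbb E|e_1^\top Ve_1|/2$. It remains to note that $Y\le\lambda_1(\sigma V)+|e_1^\top Ve_1|$. $\square$
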